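# Entangled pointer states in random Lindblad dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average decoherence rate of a large random Lindbladian is the same in every Wigner-Dyson symmetry class. We show that the least entropy it can produce is not. We consider $n$ identical $N$-level systems with a weak or vanishing Hamiltonian. Each is coupled to its own bath through the same $r$ Lindblad operators, drawn from a Gaussian or Ginibre ensemble. Taking $N\to\infty$ at fixed $n$ and $r$, we determine the minimum of the von Neumann entropy over all initial states on any bounded time interval. The error per copy vanishes for large $r$, uniformly in $n$. To this accuracy, entanglement gives no advantage for the Gaussian unitary ensemble or the three Ginibre ensembles. For the Gaussian orthogonal and symplectic ensembles, each entangled pair of copies saves the entropy $2h(t)-h(2t)$, where $h(t)$ is the entropy of a Poisson variable of mean $t$. At fixed $n$ and large $r$, the minimizers are close to products of maximally entangled pairs. Typical time-reversal-symmetric dephasing thus violates the additivity of the minimum output entropy at any given positive time, once $r$ is large enough.

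## I. Introduction

An environment does not degrade all quantum states equally. The states that resist it best are called pointer states, and the predictability sieve identifies them by minimizing the entropy acquired during the evolution [1,2]. When a system consists of noninteracting parts with independent baths, one expects its pointer states to be products. For Markovian dynamics, the initial rate of purity loss is indeed always minimized by a product state.

Random Lindbladians provide a setting in which to test this expectation for complex systems [3–6]. Yang, Xu, and del Campo [7] studied Lindblad operators from the Gaussian ensembles GXE and the Ginibre ensembles GinXE, with ${\rm X=O,U,S}$. They found the same large-dimension decoherence rate in all six cases. They also gave numerical evidence that this rate controls the averaged purity at all times, and argued that it depends little on the initial state. A related insensitivity to the initial state is discussed in Ref. [8]. The sieve asks for more than an ensemble average, because it selects the best state for each realization.

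In quantum information theory, the same minimization defines the minimum output entropy. Its additivity conjecture is equivalent to that of the Holevo information [9], and was disproved by Hastings [10]. He fed a maximally entangled state into a random channel and its conjugate, as Hayden and Winter had done for Rényi entropies [11]. Later work gave violations of almost one bit [12], proofs based on Haagerup's inequality [13,14], a constructive example [15], and counterexamples for all Rényi orders [16]. Such arguments need only one good entangled trial state, so they leave the true minimum undetermined. Hastings suggested that entanglement among more than two inputs might not help [10].

The closest earlier result is due to Fukuda and Nechita [17]. For tensor powers of a random orthogonal channel, they showed that products of Bell pairs are optimal among inputs chosen independently of the channel, and that the unitary case behaves differently. Inputs adapted to the channel are not covered by their theorem.

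Several questions therefore remain. Can a typical Markovian bath select entangled pointer states? Which states are optimal for many copies, when every input is allowed? Does the answer depend on the symmetry class?

We answer these questions for the six ensembles of Ref. [7], in the regime of large dimension, many Lindblad operators, and weak Hamiltonian. There the purity of every pure initial state decays as proposed in Ref. [7]. The von Neumann entropy, in contrast, separates GOE and GSE from the other four ensembles. In these two classes, a jump on either member of a suitable entangled pair produces the same state. The pair keeps no record of which bath acted, and so it acquires less entropy. The main work is to prove that no other initial state does better. We know of no earlier evaluation of the unrestricted minimum, for every number of copies, in a family of channels that violates additivity.

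Section II defines the model and states the results. Sections III and IV evaluate the averaged jump record for GXE and GinXE. Section V shows that the record concentrates uniformly over initial states and proves the two theorems. Section VI identifies the pointer states, and Sec. VII concludes. Appendixes A–C contain the supporting estimates.

## II. The predictability sieve and the random Lindblad operators

Let $Z$ be an $N\times N$ matrix of independent centered complex Gaussian entries with $\mathbb E|Z_{xy}|^2=1/N$. Set $J=\mathbb 1$ in the orthogonal class. In the symplectic class, take $N$ even and let $J$ be the standard real symplectic form, with $J^2=-\mathbb 1$. The six ensembles are:

- GinUE: the matrix $Z$.
- GinOE and GinSE: the matrix $(Z+J\bar ZJ^{-1})/\sqrt2$.
- GXE: the matrix $(Y+Y^\dagger)/\sqrt2$, with $Y$ from GinXE.

Draw $L_1,\dots,L_r$ independently from one ensemble, with $r\ge2$, and set

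$$
\mathcal L(\rho)=-i[H,\rho]+\frac1r\sum_{i=1}^r\Big(L_i\rho L_i^\dagger-\tfrac12\{L_i^\dagger L_i,\rho\}\Big),\qquad \Lambda_t=e^{t\mathcal L}. \tag{1}
$$

In these units, the decoherence rate limit of Ref. [7] equals $2$.

A pure state $\psi$ of $n$ identical copies with independent baths evolves into $\rho_t=\Lambda_t^{\otimes n}(|\psi\rangle\langle\psi|)$. We also refer to the copies as sites. With $S(\rho)=-\operatorname{tr}\rho\ln\rho$, the sieve seeks

$$
S_n(t)=\min_\psi S(\rho_t).
$$

By concavity, mixed initial states cannot give a smaller value.

**Jump records.** For a word $\alpha=i_1\cdots i_k$ in the letters $1,\dots,r$, write $|\alpha|=k$ and $L_\alpha=L_{i_1}\cdots L_{i_k}$. Let $\bar\alpha$ denote the reversed word. Give the words the probabilities

$$
w(\alpha)=\pi_{|\alpha|}\,r^{-|\alpha|},\qquad \pi_k=e^{-t}t^k/k!.
$$

If $h(t)=-\sum_k\pi_k\ln\pi_k$, the entropy of $w$ is $s(t)=t\ln r+h(t)$. Define

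$$
\Delta(t)=2s(t)-s(2t)=2h(t)-h(2t). \tag{2}
$$

This is the conditional entropy of one of two independent Poisson variables of mean $t$, given their sum. Hence $\Delta(t)\ge 2te^{-2t}\ln2$. For large $t$, one has $\Delta(t)=\frac12\ln(\pi et)+o(1)$.

A record for $n$ sites is a list $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$, with $w(\boldsymbol\alpha)=\prod_aw(\alpha_a)$ and $L_{\boldsymbol\alpha}=\bigotimes_aL_{\alpha_a}$. On the records of one and two sites we define the density matrices

$$
\langle\alpha|\sigma_1|\beta\rangle=w(\alpha)\delta_{\alpha\beta},\qquad
\langle\boldsymbol\alpha|\sigma_2|\boldsymbol\beta\rangle=\sqrt{w(\boldsymbol\alpha)w(\boldsymbol\beta)}\;\delta_{\alpha_1\bar\alpha_2,\;\beta_1\bar\beta_2}. \tag{3}
$$

The matrix $\sigma_2$ has one block of rank one for each concatenated word $\alpha_1\bar\alpha_2$. That word has the law $w$ at time $2t$. Therefore $S(\sigma_1)=s(t)$ and $S(\sigma_2)=s(2t)$.

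A matching $\mu$ is a set of disjoint pairs of sites, possibly empty. Let $\sigma_\mu$ be the tensor product of $\sigma_2$ on each pair and $\sigma_1$ on each remaining site. Then

$$
S(\sigma_\mu)=ns(t)-|\mu|\Delta(t). \tag{4}
$$

**Dimers.** In the orthogonal and symplectic classes, we call $|\Omega\rangle=N^{-1/2}\sum_{x,y}J_{xy}|x\rangle|y\rangle$ a dimer. It satisfies

$$
(\mathbb 1\otimes X)|\Omega\rangle=(X^\vee\otimes\mathbb 1)|\Omega\rangle,\qquad X^\vee=JX^{T}J^{-1}. \tag{5}
$$

Let $\Omega_e$ project the pair $e$ onto $|\Omega\rangle$, and put $\Omega_\mu=\prod_{e\in\mu}\Omega_e$. Measure the projectors $\Omega_e$ in a fixed order, skipping any pair that contains a site already found in a dimer. The outcome is a matching. We denote the resulting POVM by $\{\Pi_\mu\}$ and write $p_\mu(\psi)=\langle\psi|\Pi_\mu|\psi\rangle$.

Projectors on disjoint pairs commute, while $\|\Omega_e\Omega_{e'}\|=1/N$ for distinct overlapping pairs. Thus, in operator norm,

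$$
\Omega_\nu=\sum_{\mu\supseteq\nu}\Pi_\mu+O(1/N). \tag{6}
$$

In the unitary class, only the empty matching is used, and $\Pi_\emptyset=\mathbb 1$.

**Results.** Set

$$
\begin{aligned}
&b=1,\qquad \sigma(\psi)=\textstyle\sum_\mu p_\mu(\psi)\,\sigma_\mu &&\text{for GOE and GSE},\\
&b=0,\qquad \sigma(\psi)=\sigma_1^{\otimes n} &&\text{for GUE, GinOE, GinUE, and GinSE}.
\end{aligned}
$$

"With high probability" means with probability tending to one as $N\to\infty$ at fixed $n$ and $r$.

**Theorem 1.** *For each $T>0$ there is a constant $C$, depending only on $T$, such that the following holds for all $n\ge1$ and $r\ge2$. With high probability, for all $t\le T$ and all $H$ with $\|H\|\le r^{-1/8}$,*

$$
\Big|S_n(t)-ns(t)+b\lfloor n/2\rfloor\Delta(t)\Big|\le C\,n\,r^{-1/20}. \tag{7}
$$

**Theorem 2.** *There is a constant $C_n$, depending only on $T$ and $n$, such that with high probability, for all $t\le T$, all $H$ with $\|H\|\le r^{-1/8}$, and all pure initial states $\psi$,*

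$$
\big|S(\rho_t)-S(\sigma(\psi))\big|\le C_nr^{-1/20},\qquad
\big|\operatorname{tr}\rho_t^2-e^{-2nt}\big|\le C_nr^{-1/8}. \tag{8}
$$

Both $\psi$ and $H$ may depend on the sampled Lindblad operators. In what follows, $C$ and $C_n$ may change from line to line but keep the dependence just stated.

## III. The jump record with GXE

Write $\Phi(\rho)=r^{-1}\sum_iL_i\rho L_i^\dagger$ and $Q=r^{-1}\sum_iL_i^\dagger L_i$. For each of the six ensembles, Appendix B gives $\|Q-\mathbb 1\|\le17r^{-1/2}$ with high probability. It follows that $\|\Phi\|_\diamond=\|Q\|\le18$, and that $\mathcal L$ differs from $\Phi-\mathrm{id}$ by at most $19r^{-1/8}$ in diamond norm. Duhamel's formula and the decay of the Poisson weights then give

$$
\|\Lambda_t-\tilde\Lambda_t\|_\diamond\le\epsilon:=Cr^{-1/8},\qquad
\tilde\Lambda_t(\rho)=\sum_{|\alpha|\le r}w(\alpha)L_\alpha\rho L_\alpha^\dagger. \tag{9}
$$

The cutoff makes the number of words finite and independent of $N$.

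The complementary map $\mathcal N$ describes the record left in the bath:

$$
\langle\alpha|\mathcal N(\rho)|\beta\rangle=\sqrt{w(\alpha)w(\beta)}\,\operatorname{tr}(\rho L_\beta^\dagger L_\alpha),\qquad |\alpha|,|\beta|\le r.
$$

For a pure input, the output of $\mathcal N^{\otimes n}$ is a Gram matrix of the vectors $\sqrt{w(\boldsymbol\alpha)}L_{\boldsymbol\alpha}\psi$. It therefore has the same nonzero eigenvalues as the output of $\tilde\Lambda_t^{\otimes n}$.

We first evaluate two averages,

$$
\hat\sigma_1=\lim_{N\to\infty}\mathbb E\,\mathcal N(\mathbb 1/N),\qquad
\hat\sigma_2=\lim_{N\to\infty}\mathbb E\,\mathcal N^{\otimes2}(|\Omega\rangle\langle\Omega|),
$$

where the second is needed only in the orthogonal and symplectic classes. We use the usual planar rule, recalled in Appendix A. The limit of $N^{-1}\mathbb E\operatorname{tr}(L_\beta^\dagger L_\alpha)$ is the number of noncrossing pairings of the $M=|\alpha|+|\beta|$ positions that join equal letters.

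Fix $|\alpha|=k$ and $|\beta|=l$. There are at most $2^M$ noncrossing pairings. Only the nested one can have every pair joining $\alpha$ to $\beta$, and it contributes $\delta_{\alpha\beta}$.

Any other pairing has $j$ pairs joining the two words and $u\ge1$ pairs inside a word, with $M=2j+2u$. Its contribution, viewed as a matrix in $\alpha$ and $\beta$, has rank $r^j$ and nonzero singular values $r^{u/2}$. After multiplication by $r^{-M/2}$, its trace norm is $r^{-u/2}\le r^{-1/2}$.

The $(k,l)$ block of $\hat\sigma_1-\sigma_1$ thus has trace norm at most $\sqrt{\pi_k\pi_l}\,2^Mr^{-1/2}$. The same bound holds for blocks removed by the cutoff, since their trace norm is at most $\sqrt{\pi_k\pi_l}$ and they have $M>r$. Because

$$
\sup_{t\le T}\sum_k2^k\sqrt{\pi_k}<\infty, \tag{10}
$$

summing over blocks gives

$$
\|\hat\sigma_1-\sigma_1\|_1\le Cr^{-1/2}. \tag{11}
$$

For GOE and GSE, time-reversal symmetry means $L_i^\vee=L_i$. Equation (5) gives

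$$
(L_{\alpha_1}\otimes L_{\alpha_2})|\Omega\rangle=(L_{\alpha_1\bar\alpha_2}\otimes\mathbb 1)|\Omega\rangle. \tag{12}
$$

The state retains the concatenated word but not the position at which the two records meet. The entropy of that position is $\Delta(t)$. Applying the preceding count to the concatenated words, with all four lengths fixed, yields

$$
\|\hat\sigma_2-\sigma_2\|_1\le Cr^{-1/2}\qquad\text{(GOE, GSE)}. \tag{13}
$$

## IV. The jump record with GinXE

For Ginibre matrices, the planar rule allows only pairs that join $L_i$ to $L_i^\dagger$. The nested pairing is still allowed, so Eq. (11) is unchanged.

For GinOE and GinSE, however, $L_i^\vee=L_i^\dagger$, and Eq. (12) becomes

$$
(L_{\alpha_1}\otimes L_{\alpha_2})|\Omega\rangle=(L_{\alpha_1}L_{\alpha_2}^\dagger\otimes\mathbb 1)|\Omega\rangle.
$$

The adjoints now mark the jumps that came from the second bath. The nested pairing contributes only if $\alpha_1=\beta_1$ and $\alpha_2=\beta_2$. The other pairings are bounded as before, so

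$$
\|\hat\sigma_2-\sigma_1\otimes\sigma_1\|_1\le Cr^{-1/2}\qquad\text{(GinOE, GinSE)}. \tag{14}
$$

## V. Concentration of the jump record

To pass from these averages to an arbitrary initial state, we separate the sites on which the record fluctuates from those on which it is averaged. For a matching $\mu$ on a set of sites, let $\hat\sigma_\mu$ be the corresponding product of $\hat\sigma_2$ and $\hat\sigma_1$ on that set.

**Proposition 3.** *For each of the six ensembles, with high probability, there are linear maps $\mathcal E_A$, indexed by subsets $A$ of the sites, such that*

$$
\mathcal N^{\otimes n}(\rho)=\sum_A\ \sum_{\mu\text{ on }A^c}\hat\sigma_\mu\otimes\mathcal E_A(\rho_{A,\mu})+o(1),\qquad \rho_{A,\mu}=\operatorname{tr}_{A^c}(\Pi_\mu\rho). \tag{15}
$$

*Here $\{\Pi_\mu\}$ is the dimer measurement on $A^c$. The error tends to zero in trace norm as $N\to\infty$, uniformly in the state $\rho$ and in $t\le T$. Moreover, $\mathcal E_\emptyset$ is the identity on scalars, and for $\epsilon=Cr^{-1/8}$,*

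$$
\|\mathcal E_A(X)\|_1\le\epsilon^{|A|}\operatorname{tr}X\qquad\text{for all }X\ge0. \tag{16}
$$

The proof is in Appendix B. Note that $\rho_{A,\mu}\ge0$ and $\sum_\mu\operatorname{tr}\rho_{A,\mu}=1$ for each $A$.

**Proof of Theorem 2.** By Eq. (9), replacing $\Lambda_t^{\otimes n}$ with $\tilde\Lambda_t^{\otimes n}$ costs at most $C_nr^{-1/8}$ in trace norm. The terms of Eq. (15) with $A\ne\emptyset$ contribute at most $C_nr^{-1/8}$. By Eqs. (11), (13), and (14), the remaining term is within $C_nr^{-1/2}$ of $\sigma(\psi)$.

The $\ell^1$ distance between the ordered spectra of two Hermitian operators is at most the trace norm of their difference. The spectra of $\rho_t$ and $\sigma(\psi)$, padded with zeros, are therefore within $C_nr^{-1/8}$ in $\ell^1$. Lemma 8 in Appendix C bounds the entropy difference by $C_nr^{-3/32}\ln r$, which gives the first claim.

Every $\sigma_\mu$ has the empty record as an eigenvector with eigenvalue $e^{-nt}$, and has norm at most $1/r$ on its orthogonal complement. The same holds for $\sigma(\psi)$. Its purity is thus within $1/r$ of $e^{-2nt}$, which gives the second claim. ∎

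The purity is dominated by the record with no jumps. This is why it does not distinguish the symmetry classes at leading order.

**Proof of Theorem 1.** For the upper bound on $S_n$, take a product of single-site states if $b=0$. If $b=1$, take $\lfloor n/2\rfloor$ dimers and at most one unpaired site. Apply Theorem 2 to each factor, so that only the constants for one and two sites enter.

For the lower bound we use the Schatten norm of order $q=1+\theta$, with $\theta=r^{-1/16}$. Let $Y=-\ln w(\alpha)$, with $\alpha$ distributed according to $w$. This variable is nonnegative, has mean $s(t)$, and has second moment at most $C\ln^2r$. Since $\operatorname{tr}\sigma_1^q$ is the mean of $e^{-\theta Y}$, the inequality $e^{-y}\le1-y+y^2/2$ gives

$$
\ln\operatorname{tr}\sigma_1^q\le-\theta s(t)+C\theta^2\ln^2r.
$$

The same estimate holds for $\sigma_2$ with $s(2t)$ in place of $s(t)$.

The quantities $\theta s(t)$ and $\theta s(2t)$ are bounded by $C$, and $r^{-1/2}\le\theta^2$. Equations (11), (13), and (14) therefore imply that, for a matching on any $m\le n$ sites,

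$$
\|\hat\sigma_\mu\|_q\le Bx^m,\qquad
B=e^{\theta b\lfloor n/2\rfloor\Delta(t)/q},\qquad
x=e^{-\theta s(t)/q+C\theta^2\ln^2r}.
$$

Apply Proposition 3 to $m$ sites and use $\|\cdot\|_q\le\|\cdot\|_1$ on the factor belonging to $A$. For every state $\rho$,

$$
\|\mathcal N^{\otimes m}(\rho)\|_q\le B\sum_Ax^{m-|A|}\epsilon^{|A|}+o(1)=B(x+\epsilon)^m+o(1). \tag{17}
$$

If $\phi$ is a pure state of these sites and an ancilla, then $(\tilde\Lambda_t^{\otimes m}\otimes\mathrm{id})(|\phi\rangle\langle\phi|)$ has the same nonzero spectrum as $\mathcal N^{\otimes m}$ applied to the marginal of $\phi$. By spectral decomposition, the right-hand side of Eq. (17) also bounds $\|(\tilde\Lambda_t^{\otimes m}\otimes\mathrm{id})(X)\|_q/\|X\|_1$ for Hermitian $X$.

Now expand

$$
\Lambda_t^{\otimes n}=\sum_A\tilde\Lambda_t^{\otimes A^c}\otimes(\Lambda_t-\tilde\Lambda_t)^{\otimes A}.
$$

The factor on $A$ preserves Hermiticity and has diamond norm at most $\epsilon^{|A|}$. Hence

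$$
\|\rho_t\|_q\le B(x+2\epsilon)^n+o(1).
$$

Here $\epsilon=C\theta^2$, and $x$ is bounded below by a positive constant depending only on $T$. Monotonicity of the Rényi entropies gives, for large $N$,

$$
S(\rho_t)\ge-\frac q\theta\ln\|\rho_t\|_q\ge ns(t)-b\lfloor n/2\rfloor\Delta(t)-Cn\theta\ln^2r.
$$

Since $\theta\ln^2r\le Cr^{-1/20}$, this proves Eq. (7). ∎

## VI. Selection of the pointer states

Theorem 2 also determines which states come close to the minimum.

**Corollary 4.** *Consider GOE or GSE under the assumptions of Theorem 2, with $t>0$, and put $c=\min\{\Delta(t),\,t^2e^{-2nt}/2\}$. With high probability, every pure initial state satisfies*

$$
S(\rho_t)-S_n(t)\ge c\Big[1-\max_{|\mu|=\lfloor n/2\rfloor}\langle\psi|\Omega_\mu|\psi\rangle\Big]-C_nr^{-1/20}. \tag{18}
$$

*Proof.* Write $\sigma=\sigma(\psi)$. The difference $S(\sigma)-\sum_\mu p_\mu S(\sigma_\mu)$ is the mean relative entropy of $\sigma_\mu$ with respect to $\sigma$. Pinsker's inequality and Eq. (4) give

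$$
S(\sigma)\ge ns(t)-\Delta(t)\sum_\mu p_\mu|\mu|+\frac12\sum_\mu p_\mu\|\sigma_\mu-\sigma\|_1^2.
$$

For $\mu\ne\nu$, choose a pair that belongs to just one of them. Compressing to the records with exactly one jump, located on that pair, shows that $\|\sigma_\mu-\sigma_\nu\|_1\ge2te^{-nt}$. Hence all matchings except possibly one, say $\mu_*$, satisfy $\|\sigma_\mu-\sigma\|_1\ge te^{-nt}$.

The excess of $S(\sigma)$ over $ns(t)-\lfloor n/2\rfloor\Delta(t)$ is therefore at least $c(1-p_{\mu_*})$. If $|\mu_*|<\lfloor n/2\rfloor$, it is at least $c$. Equation (6) and the two theorems complete the proof. ∎

For fixed even $n$ and large $r$, the sieve thus selects the $(n-1)!!$ states in which all copies are paired into dimers. A superposition with substantial weight on different pairings acquires strictly more entropy.

The failure of additivity also survives a Hamiltonian of any fixed strength, in a window of short times. That Hamiltonian need not respect time reversal.

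**Corollary 5.** *Consider GOE or GSE, fix $E>0$, and let $r$ be sufficiently large in terms of $E$. With high probability, for every $H$ with $\|H\|\le E$,*

$$
S_2(t)\le2S_1(t)-t\qquad\text{for }r^{-1/21}\le t\le(\ln r)^{-3}.
$$

*Proof.* Pass to the interaction picture, which leaves entropies unchanged. At time $t'$, the rotated dissipator differs from the original one by $O(Et')$ in diamond norm. The evolution up to time $t$ therefore differs from that with $H=0$ by $O(Et^2)$. By Lemma 8, $S_1$ and $S_2$ change by $O_E(t^{3/2}\ln r)$.

In the stated window, both this error and $r^{-1/20}$ are $o(t)$ as $r\to\infty$. Theorem 1 gives $2S_1-S_2\ge(2\ln2-o(1))\,t$, and $2\ln 2>1$. ∎

## VII. Discussion and Conclusion

For pure initial states, large dimension, and many Lindblad operators, Eq. (8) proves the exponential purity law proposed in Ref. [7]. It holds for a typical realization and for all such states at once. The von Neumann entropy is less universal: with a weak Hamiltonian, GOE and GSE select entangled pointer states, while the other four ensembles single out no state to this accuracy.

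For GOE and GSE, the additivity gap $2S_1(t)-S_2(t)$ approaches $\Delta(t)$. It can be made arbitrarily large by choosing $t$, then $r$, and then $N$. The channels involved form a unital Markov semigroup with Hermitian Lindblad operators.

Theorem 1 also confirms, in this regime, Hastings's expectation that pairs suffice. One can append to $\Lambda_t$ a Weyl operator chosen by a classical input, as in the standard reduction [9]. The Holevo information of $n$ uses is then $n\ln N-S_n(t)$, so Eq. (7) is a two-letter formula for it, with an error per use that is small uniformly in $n$.

Three limitations remain. First, the dimension required in Theorem 1 grows with $n$, so we do not determine the regularized entropy or the capacity at fixed $N$. Second, we have not optimized the powers of $r$, and the bounds give no information for a small number of Lindblad operators. Third, for a Hamiltonian of order one we prove only the short-time statement of Corollary 5. At later times, dimers may compete with states of sharply defined energy.

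## Appendix A: Wick diagrams and ensemble averages

Let $F$ be the swap of two copies of $\mathbb C^N$, and write $\Omega=|\Omega\rangle\langle\Omega|$. The definitions in Sec. II give the following covariances.

| Ensemble | $\mathbb E\,L\otimes L^\dagger$ | $\mathbb E\,L\otimes L$ |
|---|---|---|
| GinUE | $F/N$ | $0$ |
| GinOE, GinSE | $F/N$ | $\Omega$ |
| GUE | $F/N$ | $F/N$ |
| GOE, GSE | $F/N+\Omega$ | $F/N+\Omega$ |

Draw a matrix product as a line carrying its factors. Contracting two factors deletes them, reconnects the four loose ends, and multiplies by $1/N$. The term $F/N$ preserves the direction of the lines. The term $\Omega$ reverses it and inserts $J$, up to a sign, at each reversal. In a fully contracted diagram, every closed loop has absolute value at most $N$, and equals $N$ in the orthogonal class.

For a product of normalized traces, each contraction adds at most one loop. Leading order requires every contraction to split a loop, and hence to be of swap type. This gives the planar rule: the limiting expectation factorizes over the traces, and each factor counts the noncrossing pairings allowed by the terms $F/N$ in the table.

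Now fix the lengths of all words in $W=L_{\boldsymbol\beta}^\dagger L_{\boldsymbol\alpha}$, and let $M$ be their sum. For a partial pairing $\kappa$ of the $M$ positions, let $[W]_\kappa$ be the result of contracting the pairs of $\kappa$. Call the remaining positions free. Wick ordering them gives

$$
{:}W{:}_\kappa=\sum_{\kappa'\supseteq\kappa}(-1)^{|\kappa'\setminus\kappa|}[W]_{\kappa'},\qquad W=\sum_\kappa{:}W{:}_\kappa. \tag{A1}
$$

We use the standard diagram formula [18, Ch. 3]. The expectation of a product of Wick-ordered monomials is the sum over complete pairings of their free positions in which no pair lies within a single monomial.

Join two sites whenever a pair of $\kappa$ has one position on each. We call the resulting connected components clusters. Put $\varrho_\mu=\Omega_\mu/\operatorname{tr}\Omega_\mu$.

**Lemma 6.** *The following estimates hold in operator norm at fixed $n$ and $M$.*

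*(i) If $\kappa$ has a cluster of at least three sites, then $\|{:}W{:}_\kappa\|=O(1/N)\,(1+\max_i\|L_i\|)^M$.*

*(ii) $\mathbb EW=\sum_\mu\big[\mathbb E\operatorname{tr}(\varrho_\mu W)\big]\Pi_\mu+O(1/N)$.*

*Proof.* A diagram consists of closed loops, through lines joining an input to an output, cups joining two outputs, and caps joining two inputs. The numbers of cups and caps are equal. Let $\varphi$ be the number of loops plus the number of cups.

Apart from the norms of the remaining matrices, a loop contributes at most $N$, and a cup or cap contributes at most $\sqrt N$. A diagram with $j$ contractions therefore has norm at most $N^{\varphi-j}$ times the product of those norms.

Initially $\varphi=0$. Each contraction raises $\varphi$ by at most one, and it does so only in two cases:

- It acts within one curve and splits off a loop.
- It turns two through lines into a cup and a cap.

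Unless every step has one of these forms, the diagram carries an extra factor $1/N$. Suppose every step does. By induction, each through line joins the input and output of a site that forms a cluster by itself, and each curve belongs to one cluster. The first move merges no clusters, and the second merges two single sites. All clusters thus have at most two sites. Enlarging $\kappa$ can only merge clusters, so Eq. (A1) proves (i).

In a fully contracted leading diagram, the cups and the caps lie on the same matching $\nu$. A through line reverses direction an even number of times, and a cup or cap an odd number of times. The diagram therefore equals $\pm\Omega_\nu$. Hence

$$
\mathbb EW=\sum_\nu z_\nu\Omega_\nu+O(1/N)
$$

with bounded coefficients. Only $\nu=\emptyset$ occurs in the unitary class.

The overlap $\operatorname{tr}(\varrho_\mu\Omega_\nu)$ equals $1$ if $\nu\subseteq\mu$, and is at most $N^{-2}$ otherwise. Thus $\mathbb E\operatorname{tr}(\varrho_\mu W)=\sum_{\nu\subseteq\mu}z_\nu+O(1/N)$, and Eq. (6) gives (ii). ∎

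A decomposition by matchings analogous to (ii) appears for Haar orthogonal channels in Ref. [17].

## Appendix B: Fluctuations of the jump record

We bound the letter contractions in a Wick sum, and then resum the matrix weights into a moment of a single Gaussian matrix. This device goes back to Haagerup and Thorbjørnsen [19], Buchholz [20], and Pisier [21].

Keep the word lengths fixed. Let $\mathcal K$ be any family of partial pairings, each with at least $f$ free positions. For a matrix $X=(X_{\boldsymbol\alpha\boldsymbol\beta})$, define

$$
V_X=r^{-M/2}\sum_{\boldsymbol\alpha,\boldsymbol\beta}X_{\boldsymbol\alpha\boldsymbol\beta}\sum_{\kappa\in\mathcal K}{:}L_{\boldsymbol\beta}^\dagger L_{\boldsymbol\alpha}{:}_\kappa.
$$

**Lemma 7.** *With high probability, $\sup_{\|X\|\le1}\|V_X\|\le4\cdot2^Mr^{-f/4}$.*

*Proof.* Fix $X$ with $\|X\|\le1$. By the diagram formula, $\mathbb E\operatorname{tr}(V_X^\dagger V_X)^m$ is a sum over complete pairings of $2mM$ positions. A pairing occurs, exactly once, if its internal pairs in each of the $2m$ factors form a member of $\mathcal K$. Its contribution is $r^{-mM}$ times a letter contraction times a matrix weight.

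To bound the letter contraction, first perform the internal contractions in one copy of $X$ or $\bar X$. Suppose there are $u$ pairs within $\boldsymbol\alpha$ or within $\boldsymbol\beta$, and $j$ pairs between them. Let $f'\ge f$ positions remain free, so that $M=2u+2j+f'$.

A contraction of the first kind increases the operator norm by a factor of at most $\sqrt r$. One of the second kind is a partial trace and costs at most $r$. The resulting matrix has rank at most $r^{f'/2}$, so its Hilbert-Schmidt norm is at most

$$
r^{u/2+j+f'/4}\le r^{M/2-f/4}.
$$

The remaining contractions join different tensors. Merge these tensors two at a time, summing over all their shared indices at each step. By Cauchy-Schwarz, the result is bounded by the product of their Hilbert-Schmidt norms. Including the prefactor $r^{-mM}$, the letter contraction is at most $r^{-mf/2}$.

By Appendix A, the absolute value of each matrix weight is at most the weight of the same pairing for GOE. The GOE weights are nonnegative. Their sum over all pairings is the expected trace obtained by putting a single GOE matrix $G$ in every position. Consequently,

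$$
\mathbb E\operatorname{tr}(V_X^\dagger V_X)^m\le r^{-mf/2}N^n\,\mathbb E\|G\|^{2mM}.
$$

Choose $m=\lceil\ln^2N\rceil$. Then $N^{n/2m}\to1$. Gaussian concentration and $\mathbb E\|G\|\to2$ give $(\mathbb E\|G\|^{2mM})^{1/2m}\to2^M$. Markov's inequality yields $\|V_X\|\le2\cdot2^Mr^{-f/4}$ with high probability.

Finally, take a $1/2$-net of the unit ball of matrices $X$. Its size is independent of $N$, and passing from the net to the ball costs a factor of $2$. ∎

Taking one site, words of length one, $X=\mathbb 1$, and $\mathcal K=\{\emptyset\}$ gives $\|Q-\mathbb EQ\|\le16r^{-1/2}$. Since $\mathbb EQ=\mathbb 1+O(1/N)$, this proves the bound on $Q$ used in Sec. III.

**Proof of Proposition 3.** Expand each entry of $\mathcal N^{\otimes n}$ by Eq. (A1). Given $\kappa$, let $A$ be the union of the clusters that contain a free position. No pair joins $A$ to $A^c$, and the pairing on $A^c$ is complete.

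For fixed $A$, summing over all complete pairings on $A^c$ gives the ensemble average on those sites. By Lemma 6(ii) and the planar rule, this average converges to the map that measures $\{\Pi_\mu\}$ and outputs $\hat\sigma_\mu$.

On $A$, discard the pairings that have a cluster of three or more sites. The norms $\|L_i\|$ are bounded with high probability, and the number of entries is independent of $N$. Lemma 6(i) therefore shows that the discarded terms are $o(1)$, uniformly in $\rho$ and $t$. Define $\mathcal E_A$ as the sum of the terms that remain on $A$. This proves Eq. (15).

Each remaining cluster has at most two sites and at least one free position, so $f\ge|A|/2$. Let $\mathbf k$ and $\mathbf l$ be lists of word lengths on $A$, and put $\pi_{\mathbf k}=\prod_a\pi_{k_a}$. By Lemma 7 and the duality of the trace and operator norms, the $(\mathbf k,\mathbf l)$ block of $\mathcal E_A$ applied to any state has trace norm at most

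$$
4\sqrt{\pi_{\mathbf k}\pi_{\mathbf l}}\;2^M\,r^{-|A|/8}.
$$

There are finitely many blocks, and the events in Lemma 7 do not depend on $t$. For $A\neq\emptyset$, the sum over blocks is at most

$$
4\Big(\sum_k2^k\sqrt{\pi_k}\Big)^{2|A|}r^{-|A|/8}.
$$

Equation (10) now gives Eq. (16), with a constant that depends only on $T$. ∎

## Appendix C: Continuity of the entropy at large dimension

The usual continuity bound for the entropy contains $\ln N$. We replace it with a bound based on spectral tails.

**Lemma 8.** *Let $\lambda$ and $\lambda'$ be decreasing probability sequences at $\ell^1$ distance $\delta$. Suppose that, for an integer $R\ge2$ and a constant $K$, both satisfy*

$$
\sum_{j>R^{k-1}}\lambda_j\le K^k/k!\qquad\text{for all }k\ge1. \tag{C1}
$$

*Then their entropies differ by at most $C_K\,\delta^{3/4}\ln R$, where $C_K$ depends only on $K$.*

*Proof.* Put $\eta(x)=-x\ln x$ and $d_j=|\lambda_j-\lambda'_j|$. Subadditivity of $\eta$, together with $\eta'\ge-1$ on $(0,1]$, gives $|\eta(\lambda_j)-\eta(\lambda_j')|\le\eta(d_j)+d_j$.

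Let $\delta_0=d_1$, and let $\delta_k$ be the sum of $d_j$ over $R^{k-1}<j\le R^k$. By concavity, the entropy difference is at most

$$
\delta+\sum_{k\ge0}\big[k\,\delta_k\ln R+\eta(\delta_k)\big].
$$

We have $\delta_k\le\delta^{7/8}(2K^k/k!)^{1/8}$ and $\eta(x)\le7x^{6/7}$. Both resulting series converge, which proves the claim. ∎

It remains to verify Eq. (C1) for the states used above. Take $R=n(r+1)+1$.

For $\rho_t$, expand the evolution in a Taylor polynomial of degree $k-1$. Applied to $|\psi\rangle\langle\psi|$, this polynomial has its range in the span of the vectors obtained from $\psi$ by at most $k-1$ applications of the single-site operators $L_i$ and $-iH-Q/2$. Its rank is therefore at most $R^{k-1}$. Since the evolution is a contraction, the Taylor remainder has trace norm at most $(nt\|\mathcal L\|_\diamond)^k/k!$. This proves Eq. (C1) with $K=2nT(\|H\|+18)$.

The state $\sigma(\psi)$ is block diagonal in the total number of jumps, which is Poisson distributed with mean $nt$. There are at most $R^{k-1}$ records with fewer than $k$ jumps. The others have total weight at most $(nt)^k/k!$, so Eq. (C1) holds with the same $K$.

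## References

[1] W. H. Zurek, S. Habib, and J. P. Paz, Coherent states via decoherence, Phys. Rev. Lett. **70**, 1187 (1993).

[2] W. H. Zurek, Decoherence, einselection, and the quantum origins of the classical, Rev. Mod. Phys. **75**, 715 (2003).

[3] Z. Xu, L. P. García-Pintos, A. Chenu, and A. del Campo, Extreme decoherence and quantum chaos, arXiv:1810.02319.

[4] S. Denisov, T. Laptyeva, W. Tarnowski, D. Chruściński, and K. Życzkowski, Universal spectra of random Lindblad operators, arXiv:1811.12282.

[5] T. Can, Random Lindblad dynamics, arXiv:1902.01442.

[6] L. Sá, P. Ribeiro, and T. Prosen, Spectral and steady-state properties of random Liouvillians, arXiv:1905.02155.

[7] Y. Yang, Z. Xu, and A. del Campo, Decoherence rate in random Lindblad dynamics, arXiv:2402.04705.

[8] S. Chirame and F. J. Burnell, Open-system dynamics in local Lindbladians with chaotic spectra, arXiv:2510.15193.

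[9] P. W. Shor, Equivalence of additivity questions in quantum information theory, Commun. Math. Phys. **246**, 453 (2004).

[10] M. B. Hastings, Superadditivity of communication capacity using entangled inputs, Nat. Phys. **5**, 255 (2009).

[11] P. Hayden and A. Winter, Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$, Commun. Math. Phys. **284**, 263 (2008).

[12] S. T. Belinschi, B. Collins, and I. Nechita, Almost one bit violation for the additivity of the minimum output entropy, Commun. Math. Phys. **341**, 885 (2016).

[13] B. Collins, Haagerup's inequality and additivity violation of the minimum output entropy, Houston J. Math. **44**, 253 (2018).

[14] B. Collins and S.-G. Youn, Additivity violation of the regularized minimum output entropy, Doc. Math. **27**, 1299 (2022).

[15] L. Shou and A. V. Gorshkov, A constructive violation of additivity of minimum output von Neumann entropy, arXiv:2609.23946.

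[16] D. Leung, B. Lovitz, I. Nechita, and P. Wu, Counterexamples to additivity of minimum output $p$-Rényi entropy of quantum channels for all $p\ge0$, arXiv:2607.15210.

[17] M. Fukuda and I. Nechita, On the minimum output entropy of random orthogonal quantum channels, IEEE Trans. Inf. Theory **64**, 1374 (2018).

[18] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[19] U. Haagerup and S. Thorbjørnsen, Random matrices and K-theory for exact C*-algebras, Doc. Math. **4**, 341 (1999).

[20] A. Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. **319**, 1 (2001).

[21] G. Pisier, Random matrices and subexponential operator spaces, Israel J. Math. **203**, 223 (2014).
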